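# Private Observations Break the Curse of Multiagency in Tail-Risk Stackelberg Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A leader with $A$ actions and $m$ followers with $B$ actions each maximize a risk criterion of their team reward, which is the average of independent contributions. The leader sees only the team reward. Each follower sees only the leader's action and its own contribution. We give a deterministic protocol with regret $\widetilde O(Cm^{5/2}\sqrt{ABK})$ over $K$ rounds for every risk-averse $C$-Lipschitz criterion, including CVaR. The dependence on $A$, $B$ and $K$ is optimal. We also determine the regret when the private observations are removed and all actions and team rewards are made public. For fixed $m\ge2$ and up to logarithms, bounded risk-averse spectral objectives then have exactly three minimax rates: $\sqrt{ABK}$ for the mean, $\sqrt{ABK}+AB^m$ for mean–Gini criteria, and $\sqrt{AB^mK}$ for all others.

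## 1. Introduction

A coordinator often knows how a system performed without knowing what its parts did. An operator who sets a routing policy sees total throughput, while each server sees only its own. With $m$ such followers there are $AB^m$ joint actions, far too many to try one by one.

For expected reward this is harmless, because each follower can maximize its own mean. Conditional value-at-risk (CVaR) and other spectral risk measures (Rockafellar and Uryasev, 2000; Acerbi, 2002) do not split across agents. Whether one follower should take a gamble depends on the others' distributions, which it never observes.

Anonymous (2026) obtains the minimax CVaR regret $\widetilde\Theta(\sqrt{ABK/\tau})$ for one follower when both agents observe everything, and leaves multiple followers and private observations open. Merging $m$ followers into one gives $\widetilde O(\sqrt{AB^mK/\tau})$. Kao et al. (2022) treat many privately informed followers, but only for the mean. We ask whether such a team can learn a tail objective at a cost polynomial in its size.

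We show that it can, with no message channel, no shared randomness, and no view of the followers' actions. The protocol rests on two facts. First, each Fourier coefficient of the team reward is a product over followers. The leader can recover it for all joint actions from about $mAB$ experiments, provided each follower privately selects the action with the largest factor. Second, a follower whose choice affects the objective can signal through the team reward, while a follower whose choice does not can explore cheaply.

For every risk-averse $C$-Lipschitz criterion, our main theorem gives
$$\mathrm{Reg}(K)\le\widetilde O\big(Cm^{5/2}\sqrt{ABK}\big).$$
Without the private observations, even a centralized team has worst-case CVaR regret
$$\widetilde\Omega\Big(m^{-2}\min\Big\{K,\sqrt{AB^mK/\tau}\Big\}\Big).$$
We also identify exactly which risk-averse spectra pay for all $AB^m$ joint actions in the leading term. They are the spectra that are not affine.

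## 2. Model

Let $|\mathcal A|=A$ and $|\mathcal B|=B$, with $A,B,m,K\ge2$. In round $k$ the leader chooses $a_k\in\mathcal A$. Each follower $i$ sees $a_k$ and chooses $b_{i,k}\in\mathcal B$. Contributions $X_{i,k}\sim\nu_i(a_k,b_{i,k})$ are drawn independently from unknown laws on $[0,1]$, and the team reward is
$$r_k=\frac1m\sum_{i=1}^mX_{i,k}.$$
We write $x=(a,b_1,\dots,b_m)$ for a joint action and $\nu(x)$ for the law of its team reward. The agents know $K$ and may agree on a protocol in advance. We compare two information patterns.

- **Private feedback.** The leader observes only $r_k$. Follower $i$ observes only $a_k$ and $X_{i,k}$.
- **Public feedback.** All agents observe $x_k$ and $r_k$. Nobody observes the contributions.

For a real function $\rho$ of laws on $[0,1]$, the regret is
$$\mathrm{Reg}(K)=\sum_{k=1}^K\Big(\max_x\rho(\nu(x))-\rho(\nu(x_k))\Big).$$
Let $\mathfrak R^{\rm priv}$ and $\mathfrak R^{\rm pub}$ be the minimax expected regrets under the two patterns.

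A *spectrum* is a nonincreasing, right-continuous $\phi\ge0$ on $[0,1)$ with $\int\phi=1$ and $C_\phi=\phi(0)<\infty$. Its spectral utility is
$$M_\phi(P)=\int_0^1\phi(u)F_P^{-1}(u)\,du.$$
Define the shortfall $\mu_P(c)=\mathbb E_P[(c-X)^+]$. The spectrum $\tau^{-1}\mathbb I\{u<\tau\}$ gives
$$\mathrm{CVaR}_\tau(P)=\max_c\{c-\mu_P(c)/\tau\}.\tag{1}$$
The affine spectrum $1+\gamma(1-2u)$, with $0\le\gamma\le1$, gives the mean–Gini criterion $\mathbb EX-\frac\gamma2\mathbb E|X-X'|$, where $X'$ is an independent copy of $X$.

Our protocol needs only the condition
$$|\rho(P)-\rho(Q)|\le C\,d(P,Q),\qquad d(P,Q)=\max_{c\in[0,1]}|\mu_P(c)-\mu_Q(c)|.\tag{2}$$
Call $\rho$ *risk-averse* if it respects second-order stochastic dominance, that is, if $\mu_P\le\mu_Q$ implies $\rho(P)\ge\rho(Q)$.

**Lemma 1 (shortfall continuity)** *Condition (2) holds for $M_\phi$ with $C=C_\phi$. It also holds for every risk-averse $\rho$ that is $C$-Lipschitz in the Wasserstein distance $W_1$.*

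## 3. Lower Bound

Under public feedback, a small oscillation can be hidden in the reward density so that it survives only when every follower plays the right action. The damage depends on whether the objective responds, to first order, to a frequency that is absent from the base density.

Let $U$ be an even, strictly positive Schwartz density. For $\sigma\in[0,1/2]$, let $F_{\sigma,\omega}$ be the distribution function with density $U(t)(1+\sigma\sin\omega t)$, and put $h_{\sigma,\omega}(t)=\int_0^t\phi(F_{\sigma,\omega}(y))\,dy$.

**Lemma 2 (spectral resonance)** *Let $\sigma_0\in(0,1/2]$. If $\phi$ is not affine, there are $\sigma\in\{0,\sigma_0\}$, $\omega\ge4$ and $\lambda\ge\omega+4$ such that*
$$\int h_{\sigma,\omega}(t)U(t)e^{\mathrm i\lambda t}\,dt\ne0.$$

A nonconstant affine spectrum responds only to second order. This produces three regimes.

**Theorem 3 (spectral trichotomy)** *Fix $m\ge2$ and a spectrum $\phi$. Up to constants depending on $(m,\phi)$ and powers of $\log(ABK)$, the value $\mathfrak R^{\rm pub}$ is the minimum of $K$ and*
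$$\begin{cases}\sqrt{ABK}&\text{if $\phi$ is constant},\\ \sqrt{ABK}+AB^m&\text{if $\phi$ is affine and not constant},\\ \sqrt{AB^mK}&\text{otherwise}.\end{cases}$$

For CVaR we can track every parameter.

**Theorem 4 (CVaR lower bound)** *There is a universal $c>0$ such that, for $\rho=\mathrm{CVaR}_\tau$ with $\tau\le1/2$,*
$$\mathfrak R^{\rm pub}\ge\frac{c}{m^2\log^{3/2}(mK/\tau)}\min\Big\{K,\sqrt{\frac{AB^mK}{\tau}}\Big\}.$$

Under public feedback, treating the joint actions as unrelated arms is therefore optimal for CVaR up to $m^2$ and logarithms.

## 4. Decentralized Fourier Elimination

We now assume private feedback and (2). Put $u(x)=\rho(\nu(x))/C$, so that every gap $\max u-u(x)$ is at most $1$. Set
$$\epsilon_\ell=2^{-\ell},\qquad L=\log\frac{4mABK}{\delta},$$
and let $H$ be the least integer $H\ge0$ with $4^H\ge K/(m^3ABL^4)$. Write $f_j(P)=\mathbb E_Pe^{\mathrm i\pi jX}$ and $f_j(x)=f_j(\nu(x))$.

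**Orders.** Play is divided into blocks, each of which repeats one joint action. Before each block the leader spells out an *order* in binary, using two of its actions. The order gives the block's length and purpose and an instruction for each follower. It has a fixed length of $O(mL)$ bits and is received without error. Followers play arbitrarily while an order is sent.

**Vocal and silent followers.** Phase $\ell$ has an active set $\mathcal X_\ell$ of joint actions and a set $\mathcal V_\ell$ of *vocal* followers. The other followers are *silent*. The active set never restricts a silent follower: it is closed under changing $b_i$ for $i\notin\mathcal V_\ell$.

A follower $i$ becomes vocal in phase $\ell$ when the leader finds two active joint actions that differ only in $b_i$ and have well-separated estimates $\widehat u_\ell$. This pair is its *channel* from then on. To send a bit, follower $i$ selects one of the two for a block of $\lceil2L/\epsilon_\ell^2\rceil$ rounds. The leader decodes by comparing $\rho/C$ of the block's empirical reward law with the midpoint of the two estimates.

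**Probes.** The following procedure estimates $f_j$ on all of $\mathcal X_s$. Here $[y]$ is the projection of $y\in\mathbb C$ onto the closed unit disc, and $[y/0]=0$.

> **Procedure Probe$(s,j)$**
>
> Set $\xi=\epsilon_s/(9mH)$ and $n=\lceil4L/\xi^2\rceil$. "Vocal" refers to $\mathcal V_s$. For each leader action $a$ whose part $\mathcal X_s(a)$ of $\mathcal X_s$ is nonempty:
>
> 1. For each follower $i$ and each action $b$ that it uses in $\mathcal X_s(a)$, play some $x\in\mathcal X_s(a)$ with $b_i=b$ for $n$ rounds. Follower $i$ records the average $\widehat g_i(b)$ of $e^{\mathrm i\pi jX_i/m}$.
> 2. Each vocal follower rounds the real and imaginary parts of its averages toward zero, to multiples of $\xi/2$, and sends the results $\widetilde g_i(b)$. The leader forms $\widetilde g(x)=\prod_{i\in\mathcal V_s}\widetilde g_i(b_i)$ and picks $x^\circ\in\arg\max_{x\in\mathcal X_s(a)}|\widetilde g(x)|$.
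> 3. In the *pivot*, the leader and the vocal followers play as in $x^\circ$, and each silent follower plays its first maximizer of $|\widehat g_i|$. Play the pivot for $n$ rounds. The leader records the average $\widehat z$ of $e^{\mathrm i\pi jr}$. For each silent $i$ and each $b\in\mathcal B$, repeat with follower $i$ moved to $b$, obtaining $\widehat z_{i,b}$.
> 4. For $x\in\mathcal X_s(a)$, the leader sets
> $$\widehat f_j(x)=\widehat z\,\Big[\frac{\widetilde g(x)}{\widetilde g(x^\circ)}\Big]\prod_{i\notin\mathcal V_s}\Big[\frac{\widehat z_{i,b_i}}{\widehat z}\Big].$$

The leader does not need to know which actions the silent followers chose for the pivot.

> **Algorithm 1: Decentralized Fourier Elimination**
>
> Set $\mathcal X_0=\mathcal A\times\mathcal B^m$ and $\mathcal V_0=\emptyset$. **For** $\ell=0,\dots,H-1$:
>
> 1. For each $t=0,\dots,\ell$ and each integer $j\in[2^t,2^{t+1})$, run Probe$(\ell-t,j)$.
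> 2. For $x\in\mathcal X_\ell$, let $\widehat u_\ell(x)$ be the supremum of $\rho(P)/C$ over laws $P$ on $[0,1]$ with $|f_j(P)-\widehat f_j(x)|\le\epsilon_{\ell-t}/H$ for all these $(t,j)$. Use $0$ if there is no such law.
> 3. Form $\mathcal V_{\ell+1}$ by adding to $\mathcal V_\ell$ each silent $i$ for which some $x,x'\in\mathcal X_\ell$ differ only in $b_i$ and satisfy $|\widehat u_\ell(x)-\widehat u_\ell(x')|>5\epsilon_\ell$. One such pair becomes its channel.
> 4. Keep the $x\in\mathcal X_\ell$ with $\widehat u_\ell(x)\ge\max_{\mathcal X_\ell}\widehat u_\ell-4\epsilon_\ell$. Let $\mathcal X_{\ell+1}$ be the closure of this set under changes of $b_i$ for $i\notin\mathcal V_{\ell+1}$.
>
> Finally, play one element of $\mathcal X_H$ in all remaining rounds.

The schedule in step 1 is what yields the rate $\sqrt K$. Phase $\ell$ needs about $1/\epsilon_\ell$ frequencies, and reporting all of them over a recently opened, weak channel would be too expensive. High frequencies need little accuracy, so they are probed on older active sets, where only followers with strong channels are vocal.

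**Lemma 5 (Fourier control of shortfall)** *For laws $P,Q$ on $[0,1]$,*
$$d(P,Q)\le\frac12\sum_{j\ge1}\frac{|f_j(P)-f_j(Q)|}{j^2}.$$

**Lemma 6 (stable reconstruction)** *Suppose every average recorded in Probe$(s,j)$ is within $\xi$ of its expectation, and every bit is decoded correctly. Then $|\widehat f_j(x)-f_j(x)|\le\epsilon_s/H$ for all $x\in\mathcal X_s$.*

**Lemma 7 (phase invariant)** *With probability at least $1-\delta$, the following hold for all sets and estimates computed by round $K$.*

*(i) $\mathcal X_\ell$ contains an optimal joint action, and all its elements have gap at most $26m\epsilon_\ell$.*

*(ii) $|\widehat u_\ell-u|\le2\epsilon_\ell$ on $\mathcal X_\ell$.*

**Lemma 8 (cost of a probe)** *On the event of Lemma 7, the gaps incurred during Probe$(s,j)$, including all orders and signals, sum to $O(m^4ABL^3/\epsilon_s)$.*

**Theorem 9 (upper bound)** *There is a universal constant $c$ such that, for every $\rho$ satisfying (2) and every instance, Algorithm 1 under private feedback has*
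$$\mathrm{Reg}(K)\le c\,C\,m^{5/2}L^2\sqrt{ABK}$$
*with probability at least $1-\delta$.*

**Corollary 10 (minimax rate under private feedback)** *For every spectrum $\phi$ there is $c_\phi>0$ such that*
$$c_\phi m^{-1}\min\{K,\sqrt{ABK}\}\le\mathfrak R^{\rm priv}\le\widetilde O\big(C_\phi m^{5/2}\sqrt{ABK}\big).$$

Thus the three rates of Theorem 3 collapse to the rate of the mean.

**Relation to prior work.** Public feedback extends the model of Anonymous (2026), and private feedback is the multi-follower model of Kao et al. (2022). Sharp CVaR rates are known for a single agent (Wang et al., 2023; Chen, 2026). Chen et al. (2016) and Shaarad and Dukkipati (2021) learn nonlinear objectives of independent components, with one learner who chooses and observes all of them. Chang et al. (2021) and Chang and Lu (2023) allow private information but explore the whole joint action space. Shen et al. (2023) study how to represent risk-sensitive team values in factored form. We know of no earlier regret bound for CVaR under private feedback that is polynomial in $m$.

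Several ingredients have precedents. Signaling through actions is standard in multiplayer bandits (Boursier and Perchet, 2019), and Huang et al. (2022) first learn an arm to serve as a channel. Li and Deshpande (2011) expand utilities of independent sums in exponentials. Step 4 of the probe is a rank-one cross approximation with a maximal pivot (Goreinov and Tyrtyshnikov, 2001). Action elimination follows Even-Dar et al. (2006). The lower bounds build on Khintchine's observation that convolution has no cancellation law (Feller, 1971, Chapter XV).

## 5. Numerical Illustration

An exact calculation shows that the leader's relay is also indispensable. Take $m=2$ and $\tau\le1/2$. Follower 1 chooses between the constant $1/4$ and $\mathrm{Ber}(1/2)$. Follower 2's law does not depend on any action.

Table 1: $\mathrm{CVaR}_\tau$ of the team reward.

| Law of $X_2$ | $X_1=1/4$ | $X_1\sim\mathrm{Ber}(1/2)$ |
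|---|---|---|
| constant $0$ | $1/8$ | $0$ |
| $\mathrm{Ber}(1-\tau)$ | $1/8$ | $1/4$ |

Follower 1's own laws are the same in both rows, but its best action differs. Suppose that, under private feedback, it could not see the leader's action, or the leader could not see the reward. It would then behave identically in both rows, and one row would have regret at least $K/16$. Together with Theorem 4, this shows that Theorem 9 fails if any one of the three kinds of observation is removed.

## 6. Discussion

A team that sees only its total reward must pay for every joint action when it learns a nonconstant spectrum. Letting each follower see its own contribution removes this cost, even though the followers' actions stay hidden.

Some gaps remain. For CVaR, Theorem 9 scales as $1/\tau$, whereas the known lower bound scales as $1/\sqrt\tau$. We have not determined the optimal powers of $\tau$ and $m$ under private feedback. The guarantee is statistical, since the leader's computation enumerates joint actions. It also relies on independent contributions and on followers who run the agreed protocol.

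## Appendix A. Proofs

### A.1. Proof of Lemma 1

Write $\phi(u)=\varrho((u,1])$ for a measure $\varrho$ on $(0,1]$ of mass $C_\phi$. Then $M_\phi=\int\tau\,\mathrm{CVaR}_\tau\,\varrho(d\tau)$. The maximum in (1) is attained in $[0,1]$, so each $\tau\,\mathrm{CVaR}_\tau$ is $1$-Lipschitz for $d$. This proves the first claim.

For the second, let $\epsilon=d(P,Q)$, and let $q$ be the largest point of $[0,1]$ with $\mu_Q(q)\le\epsilon$. Let $Q'$ be the law of $\max\{Y,q\}$ for $Y\sim Q$. On $[0,1]$ we have $\mu_{Q'}=(\mu_Q-\epsilon)^+\le\mu_P$. Also $W_1(Q,Q')=\mu_Q(q)\le\epsilon$. Hence $\rho(P)\le\rho(Q')\le\rho(Q)+C\epsilon$. Exchange $P$ and $Q$ to finish. ∎

### A.2. Proof of Lemma 2

Suppose that all the integrals vanish. For $\sigma\in\{0,\sigma_0\}$ and $\omega\ge4$, the real function $h_{\sigma,\omega}U$ then has Fourier transform supported in $[-\omega-4,\omega+4]$. Its $L^1$ norm is at most $C_\phi\int|t|U$, uniformly in $\omega$.

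First take $\sigma=0$, and write $F_0,h_0$ for the corresponding functions. The continuous function $h_0U$ has a compactly supported transform, so $h_0$ is smooth. The monotone function $\phi\circ F_0$ equals the continuous function $h_0'$ almost everywhere, hence everywhere. Since $F_0:\mathbb R\to(0,1)$ is a diffeomorphism, $\phi$ is smooth on $(0,1)$.

Now take $\sigma=\sigma_0$, fix $\zeta\in C_c^\infty(\mathbb R)$, and let $\omega\to\infty$. Integration by parts gives
$$I(\omega):=\int\phi(F_{\sigma,\omega})\,\zeta\,e^{2\mathrm i\omega t}dt=-\int(h_{\sigma,\omega}U)\,\frac{\zeta'+2\mathrm i\omega\zeta}{U}\,e^{2\mathrm i\omega t}dt.$$
By Parseval's identity, the right side involves the transforms of $\zeta'/U$ and $\zeta/U$ only at frequencies of modulus at least $\omega-4$. These transforms decay faster than any power, so $I(\omega)=O(\omega^{-3})$.

On the other hand, repeated integration by parts gives, uniformly in $t$,
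$$F_{\sigma,\omega}=F_0+\sigma S_\omega+O(\omega^{-3}),\qquad S_\omega=-\frac{U\cos\omega t}{\omega}+\frac{U'\sin\omega t}{\omega^2}.$$
On the support of $\zeta$, Taylor's theorem yields
$$\phi(F_{\sigma,\omega})=\phi(F_0)+\sigma\phi'(F_0)S_\omega+\frac{\sigma^2}{2\omega^2}\phi''(F_0)U^2\cos^2\omega t+O(\omega^{-3}).$$
Multiply by $\zeta e^{2\mathrm i\omega t}$ and integrate. Each explicit term is oscillatory and decays faster than any power, except the part $e^{-2\mathrm i\omega t}/4$ of $\cos^2\omega t$. Thus
$$I(\omega)=\frac{\sigma^2}{8\omega^2}\int\phi''(F_0)U^2\zeta\,dt+O(\omega^{-3}).$$
The last integral must vanish for every $\zeta$. So $\phi''=0$, a contradiction. ∎

### A.3. Two tools for the lower bounds

Put $N=AB^m$. Suppose each follower has two laws $\nu_i^+,\nu_i^-$ on $[0,1]$. Each sign vector in $\{+,-\}^m$ then determines a law of the team reward.

**Lemma 11 (hidden joint action)** *Let $P,Q$ be laws on $\mathbb R$ with $\chi^2(P\|Q)\le N/(16K)$. Suppose the reward law is within total variation $1/(8K)$ of $P$ for the all-plus vector, and of $Q$ for every other vector. If the all-plus value of $\rho$ exceeds all the others by at least $\Delta$, then $\mathfrak R^{\rm pub}\ge K\Delta/16$.*

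*Proof.* Regard the team as a single algorithm, extended arbitrarily to rewards outside $[0,1]$. Run it with all rewards drawn from $Q$. Some joint action $x^\star$ has a play count $T$ with $\mathbb ET\le K/N$. For $n=\lfloor2K/N\rfloor\le K/2$, Markov's inequality gives $\Pr(T>n)\le1/2$.

The event $\{T>n\}$ depends on the rewards of $x^\star$ only through the first $n$ of them. By Pinsker's inequality, giving $x^\star$ the law $P$ changes its probability by at most $\sqrt{n\chi^2(P\|Q)/2}\le1/4$.

Now let $\nu_i(a,b)=\nu_i^+$ if $(a,b)=(a^\star,b_i^\star)$, and $\nu_i(a,b)=\nu_i^-$ otherwise. By a round-by-round coupling, passing to this instance changes the probability by at most $1/8$. So with probability at least $1/8$, at least $K/2$ rounds have regret at least $\Delta$. ∎

Next let $v>0$ be the characteristic function of a symmetric law on $[-1,1]$. In this appendix $L\ge1$ is a free parameter. Define the probability densities
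$$w(t)=v(t)e^{-t^2/(2L)}/Z,\qquad V=w^{*m}.$$
Fix a set $\Gamma\ni0$ of at most $2m+1$ reals with pairwise distances at least $4$. A *pattern* is a nonnegative function $\psi(t)=\sum_{\alpha\in\Gamma}\widehat\psi(\alpha)e^{\mathrm i\alpha t}$ with $\widehat\psi(0)=1$. Nonnegativity implies $|\widehat\psi(\alpha)|\le1$. Let $Y_\psi$ have density proportional to $w\psi$ on $[-2L,2L]$.

**Lemma 12 (patterns multiply)** *The density $p$ of an independent sum $Y_{\psi_1}+\dots+Y_{\psi_m}$ satisfies*
$$\int(1+|t|)\Big|p(t)-V(t)\sum_{\alpha\in\Gamma}e^{\mathrm i\alpha t}\prod_{i=1}^m\widehat\psi_i(\alpha)\Big|\,dt=O(m^4L^2e^{-L}),$$
*where the constant depends only on $v$.*

*Proof.* The normalizer $Z$ is at least its value at $L=1$. Put $w_\alpha(t)=w(t)e^{\mathrm i\alpha t}$, so that $w_\alpha^{*k}(t)=w^{*k}(t)e^{\mathrm i\alpha t}$. For distinct $\alpha,\alpha'\in\Gamma$,
$$|w_\alpha*w_{\alpha'}(t)|=\frac{e^{-t^2/(4L)}}{Z^2}\Big|\int v(y)v(t-y)e^{\mathrm i(\alpha-\alpha')y}e^{-(y-t/2)^2/L}dy\Big|.$$
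As a function of $y$, the product $v(y)v(t-y)$ is an average of unimodular exponentials with frequencies in $[-2,2]$. Every resulting Gaussian integral has frequency of modulus at least $2$, so it is bounded by $\sqrt{\pi L}\,e^{-L}$. Hence
$$\|w_\alpha*w_{\alpha'}\|_1=O(Le^{-L}),\qquad\Big|\int w_\alpha\Big|=\Big|\int w_\alpha*w_0\Big|=O(Le^{-L})\quad(\alpha\ne0).\tag{3}$$
The mass of $w$ outside $[-2L,2L]$ is $O(e^{-2L})$, and $\psi_i\le2m+1$. The density $p_i$ of $Y_{\psi_i}$ therefore satisfies $\|p_i-w\psi_i\|_1=O(mLe^{-L})$.

Let $J_k=\sum_\alpha w_\alpha^{*k}\prod_{i\le k}\widehat\psi_i(\alpha)$, so $\|J_k\|_1\le2m+1$. Replace $p_{k+1}$ by $w\psi_{k+1}$ and bound the cross terms by (3). This gives $\|J_k*p_{k+1}-J_{k+1}\|_1=O(m^2Le^{-L})$. Convolution with a density contracts $L^1$, so $\|p-J_m\|_1=O(m^3Le^{-L})$. This handles the range $|t|\le2mL$.

Outside that range, $p=0$ and $|J_m|\le(2m+1)V$. Considering the summand of largest modulus gives
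$$\int_{|t|>2mL}(1+|t|)V\le m\int_{|t|>2L}(1+m|t|)w=O(m^2Le^{-2L}).\qquad∎$$

Call a quantity *negligible* if it is $O((mL)^5e^{-L})$. The norm in Lemma 12 bounds total variation and $W_1$, and $M_\phi$ is $C_\phi$-Lipschitz for $W_1$. We turn variables $Y_i\in[-R,R]$ into contributions by setting $X_i=(Y_i+R)/(2R)$. This divides differences in the spectral utility of the sum by $2mR$.

### A.4. Proof of the lower bounds in Theorem 3

Let $G(p)=\int_p^1\phi$, a convex function. For integrable laws on $\mathbb R$,
$$M_\phi(P)-M_\phi(Q)=\int\big(G(F_P)-G(F_Q)\big)dt\ge\int h_Q\,d(P-Q),\qquad h_Q(t)=\int_0^t\phi(F_Q).\tag{4}$$

**Every spectrum.** Let $p=1/(2C_\phi)$. Then $\phi(p)\ge1/2$, since otherwise $\int\phi<1$. Give followers $2,\dots,m$ the contribution $0$. Take
$$\nu_1^-=\mathrm{Ber}(1-p),\qquad\nu_1^+=\mathrm{Ber}(1-p+\eta p),\qquad\eta=\min\{1,\sqrt{AB/(16K)}\}.$$
The $\chi^2$ divergence is at most $\eta^2$, and the utility gap is at least $\eta p/(2m)$. Even with all contributions observed, this is a bandit with $AB\ge4$ arms. The proof of Lemma 11, with $N$ replaced by $AB$, gives
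$$\min\{\mathfrak R^{\rm pub},\mathfrak R^{\rm priv}\}\ge c_\phi m^{-1}\min\{K,\sqrt{ABK}\}.\tag{5}$$

**A common construction.** Constants may now depend on $(m,\phi)$. Take a nonzero, even, smooth $\zeta\ge0$ supported in $[-1/2,1/2]$. Let $v$ be the characteristic function of the density proportional to $(\zeta*\zeta)(y)e^{-y^2}$. It is a Schwartz function. It is strictly positive, being the convolution of a square with a Gaussian. Put $U=(v/\int v)^{*m}$. Then $V=O(U)$ uniformly in $L$, and $V\to U$ pointwise as $L\to\infty$.

Let $\beta\in\{0,1/2\}$, $\omega\ge4$, $\lambda\ge\omega+4$ and $\theta\in\mathbb R$. Set $\Gamma=\{0,\pm\omega,\pm\lambda\}$ and $\eta=\min\{4^{-m},\sqrt{N/(32K)}\}$. Use the patterns
$$\begin{aligned}\psi_1^-&=1+\beta\sin\omega t,&\psi_1^+&=\psi_1^-+4^{m-1}\eta\cos(\lambda t+\theta),\\ \psi_i^-&=1+\beta\cos\omega t,&\psi_i^+&=\psi_i^-+\tfrac12\cos\lambda t\qquad(i\ge2).\end{aligned}$$
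Put $\sigma=\beta(\beta/2)^{m-1}$ and $\kappa=\int V\cos(\lambda t+\theta)\,dt$. By (3), $\kappa=O(Le^{-L})$. Define probability laws
$$Q(dt)=V(t)(1+\sigma\sin\omega t)\,dt,\qquad P(dt)=Q(dt)+\eta V(t)\big(\cos(\lambda t+\theta)-\kappa\big)dt.$$
A single minus sign removes the frequency $\lambda$. By Lemma 12, the all-plus sum is negligibly far from $P$, and every other sum is negligibly far from $Q$. Also $\chi^2(P\|Q)\le2\eta^2\le N/(16K)$.

Take $R=2L$ and $L=L_0\log K$. For a large constant $L_0$, all negligible errors are below any prescribed constant multiple of $1/K$. Note that $\eta^2=\Omega(1/K)$.

**Non-affine spectra.** Choose $\beta,\omega,\lambda$ by Lemma 2 with $\sigma_0=4^{1-m}/2$. Choose $\theta$ so that
$$c_0=\int h_{\sigma,\omega}U\cos(\lambda t+\theta)\,dt>0.$$
As $L\to\infty$, $F_Q\to F_{\sigma,\omega}$ pointwise. The limit is strictly increasing and $\phi$ has countably many jumps, so $h_Q\to h_{\sigma,\omega}$ pointwise. Since $|h_Q(t)|\le C_\phi|t|$, dominated convergence and (4) give $M_\phi(P)-M_\phi(Q)\ge c_0\eta/2$ for large $L_0$. Lemma 11 yields
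$$\mathfrak R^{\rm pub}=\Omega(K\eta/L)=\Omega\big(\min\{K,\sqrt{NK}\}/\log K\big).$$

**Nonconstant affine spectra.** Here $G''=2\gamma>0$. Take $\beta=0$, $\omega=4$ and $\lambda=8$. Let $P_\pm$ correspond to $\theta=\pm\pi/2$, for which $\kappa=0$. The identity in (4) gives
$$M_\phi(P_+)+M_\phi(P_-)-2M_\phi(Q)=2\gamma\eta^2\int\Big(\int_{-\infty}^tV(y)\sin8y\,dy\Big)^2dt.$$
By Fatou's lemma, the outer integral is bounded away from zero for large $L$. One of the two signs therefore has gap $\Omega(\eta^2)$. Lemma 11 gives $\mathfrak R^{\rm pub}=\Omega(\min\{K,N\}/\log K)$. Combining this with (5) completes the proof. ∎

### A.5. Proof of Theorem 4

Take $v\equiv1$, so that $V$ is the $\mathcal N(0,mL)$ density. Let $L=L_0\log(mK/\tau)$ for a large universal $L_0$. Put
$$q=\pi/8,\qquad t_0=q+L\sqrt{2m},\qquad\eta=\min\{1/3,\sqrt{N/(32\tau K)}\}.$$
The density $V$ gives $(-\infty,q]$ mass at least $1/2$. Its shift $V(\cdot-t_0)$ gives that set mass at most $e^{-L}/2\le\tau/2$. So there is $p\in[\tau/2,2\tau]$ for which
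$$Q(dt)=\big(pV(t)+(1-p)V(t-t_0)\big)dt$$
has $F_Q(q)=\tau$. Let $P(dt)=Q(dt)+p\eta V(t)\sin4t\,dt$. Then $\chi^2(P\|Q)\le p\eta^2\le N/(16K)$.

Use $\Gamma=\{4k:|k|\le m\}$, let $\psi_i^-=1$ for all $i$, and set
$$\psi_1^+=1+\eta\Big(1+\frac1m\Big)^{m-1}\sin4t,\qquad\psi_i^+=\sum_{|k|\le m}\Big(1-\frac{|k|}{m+1}\Big)e^{4\mathrm ikt}\quad(i\ge2).$$
The first is nonnegative because $e\eta<1$, and the others are Fejér kernels. Follower $i\ge2$ uses $Y_{\psi_i^\pm}$. Follower 1 uses $Y_{\psi_1^\pm}$ with probability $p$, and $t_0+Y_{\psi_1^-}$ otherwise. Apply Lemma 12 to each mixture component. The all-plus sum is negligibly far from $P$, and all other sums are negligibly far from $Q$.

Let $g(t)=(q-t)V(t)$. Use $c=q$ in (1), which is optimal for $Q$. Then integrate by parts three times, using $g(q)=\cos4q=0$ and $\sin4q=1$:
$$\mathrm{CVaR}_\tau(P)-\mathrm{CVaR}_\tau(Q)\ge-\frac{p\eta}{\tau}\int_{-\infty}^qg\sin4t\,dt=\frac{p\eta}{\tau}\Big(\frac{V(q)}{16}+\frac1{64}\int_{-\infty}^qg'''\cos4t\,dt\Big).$$
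Here $V(q)=\Omega((mL)^{-1/2})$, while $g'''=(q-t)V'''-3V''$ has $L^1$ norm $O((mL)^{-1})$. The difference is thus $\Omega(\eta/\sqrt{mL})$.

For large $L_0$, the negligible errors are below $1/(8K)$. They are also much smaller than this difference, even after multiplication by $C_\phi=1/\tau$. Rescale with $R=2L+t_0=O(\sqrt m\,L)$. Lemma 11 then applies with $\Delta=\Omega(\eta\,m^{-2}L^{-3/2})$. ∎

## Appendix B. Upper-Bound Proofs

### B.1. Proof of Lemma 5

For $|y|\le1$,
$$|y|=\frac12-\frac4{\pi^2}\sum_{j\ge1\text{ odd}}\frac{\cos\pi jy}{j^2}.\tag{6}$$
For $c,r\in[0,1]$ we have $(c-r)^+=(|c-r|+c-|r|)/2$. Apply (6) to both absolute values. The expectations of each cosine under $P$ and $Q$ differ by at most $|f_j(P)-f_j(Q)|$. Finally, $4/\pi^2\le1/2$. ∎

### B.2. Proof of Lemma 6

Fix $x=(a,b_1,\dots,b_m)\in\mathcal X_s$. Let $g_i(b)=\mathbb E_{\nu_i(a,b)}e^{\mathrm i\pi jX/m}$ and $g(x)=\prod_{i\in\mathcal V_s}g_i(b_i)$. Let $p_i$ be the pivot action of a silent follower $i$. All products below run over silent followers. By independence,
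$$f_j(x)=g(x)\prod_ig_i(b_i),\qquad z=g(x^\circ)\prod_ig_i(p_i),$$
where $z$ is the expectation of $\widehat z$ given the pivot. We repeatedly use that two products of numbers in the unit disc differ by at most the sum of the differences of their factors.

Put $\theta_0=[\widetilde g(x)/\widetilde g(x^\circ)]$. The choice of $x^\circ$ gives $\widetilde g(x)=\theta_0\widetilde g(x^\circ)$, also when $\widetilde g(x^\circ)=0$. Since $|\widetilde g_i-g_i|\le2\xi$,
$$|g(x)-\theta_0g(x^\circ)|\le4|\mathcal V_s|\xi.$$
For silent $i$, the choice of $p_i$ gives $|g_i(b_i)|\le|g_i(p_i)|+2\xi$. So some $\theta_i$ in the unit disc satisfies
$$|g_i(b_i)-\theta_ig_i(p_i)|\le2\xi.\tag{7}$$
Together with $|\widehat z-z|\le\xi$, these bounds give
$$\Big|f_j(x)-\widehat z\,\theta_0\prod_i\theta_i\Big|\le4m\xi+\xi.$$

By (7), the expectation of $\widehat z_{i,b_i}$ is within $2\xi$ of $\theta_iz$. Hence $|\widehat z_{i,b_i}-\theta_i\widehat z|\le4\xi$. Projection onto the disc is $1$-Lipschitz and fixes $\theta_i$, so
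$$|\widehat z|\cdot\big|[\widehat z_{i,b_i}/\widehat z]-\theta_i\big|\le4\xi.$$
This also holds when $\widehat z=0$. Therefore $|\widehat f_j(x)-\widehat z\,\theta_0\prod_i\theta_i|\le4m\xi$. The total error is at most $9m\xi=\epsilon_s/H$. ∎

### B.3. Proof of Lemma 7

Conditionally on the past of all agents, a block's joint action is fixed and its observations are i.i.d. Each sampling block records one complex average. Hoeffding's inequality, applied to its real and imaginary parts, shows that its error exceeds $\xi$ with probability at most $4e^{-n\xi^2/4}\le4e^{-L}$.

For signaling blocks we use the DKW inequality $\Pr(\|\widehat F_n-F\|_\infty>y)\le2e^{-2ny^2}$ (Massart, 1990). On a channel opened in phase $s$, the empirical distribution function has uniform error above $\epsilon_s/2$ with probability at most $2e^{-L}$.

At most $K$ blocks start by round $K$. With probability at least $1-\delta$, none of them fails. We work on this event.

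By construction, $\mathcal V_\ell\subseteq\mathcal V_{\ell+1}$, and $\mathcal X_\ell$ is closed under changes of $b_i$ for $i\notin\mathcal V_\ell$. Hence $\mathcal X_{\ell+1}\subseteq\mathcal X_\ell$. Claim (i) is immediate for $\ell=0$. Assume (i) for $\ell$ and (ii) for all earlier phases.

*Decoding.* Consider a channel opened in phase $s<\ell$. Its two estimates differ by more than $5\epsilon_s$, and each has error at most $2\epsilon_s$. Each true value is thus more than $\epsilon_s/2$ from the midpoint, on the correct side. Since $d(P,Q)\le\|F_P-F_Q\|_\infty$, condition (2) shows that every bit sent in phase $\ell$ is decoded correctly.

*Accuracy.* Let $x\in\mathcal X_\ell$, so that $x$ also lies in every earlier active set. By Lemma 6, $\nu(x)$ satisfies the constraints in step 2 of Algorithm 1. For any other law $P$ that satisfies them, Lemma 5 gives
$$d(P,\nu(x))\le\frac12\sum_{t=0}^{\ell}2^t\,\frac{2\epsilon_{\ell-t}/H}{4^t}+\sum_{j\ge2^{\ell+1}}\frac1{j^2}\le\frac{\ell+1}{H}\epsilon_\ell+\epsilon_\ell\le2\epsilon_\ell.$$
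This proves (ii) for $\ell$.

*Elimination.* By (ii), an optimal action is kept in step 4, and every kept action has gap at most $8\epsilon_\ell$. If $i\notin\mathcal V_{\ell+1}$, then changing $b_i$ within $\mathcal X_\ell$ changes $u$ by at most $9\epsilon_\ell$. Each element of $\mathcal X_{\ell+1}$ is reached from a kept action by at most $m$ such changes, all inside $\mathcal X_\ell$. Its gap is at most $(8+9m)\epsilon_\ell\le26m\epsilon_{\ell+1}$. This proves (i) for $\ell+1$. ∎

### B.4. Proof of Lemma 8

Note that $H=O(L)$ and $\log(1/\xi)=O(L)$.

There are $O(mAB)$ sampling blocks, each of length $O(m^2L^3/\epsilon_s^2)$. All of them play in $\mathcal X_s$, because this set does not restrict silent followers. By Lemma 7(i), their gaps sum to $O(m^4ABL^3/\epsilon_s)$.

The vocal followers send $O(mABL)$ bits. Each bit uses a channel opened in some phase $s'<s$. It takes $O(L/\epsilon_{s'}^2)$ rounds in $\mathcal X_{s'}$, at a cost of $O(mL/\epsilon_{s'})=O(mL/\epsilon_s)$. All signals together cost $O(m^2ABL^2/\epsilon_s)$.

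Finally, there are $O(mABL)$ orders of $O(mL)$ rounds each, and each such round has gap at most $1$. The sampling cost dominates. ∎

### B.5. Proof of Theorem 9 and Corollary 10

Phase $\ell$ runs $2^t$ probes at level $\ell-t$. By Lemma 8, its gaps sum to at most
$$\sum_{t=0}^\ell2^t\cdot O(m^4ABL^32^{\ell-t})=O(m^4ABL^42^\ell).$$
If $H\ge1$, then $2^H\le2\sqrt{K/(m^3ABL^4)}$. All phases together therefore cost $O(m^{5/2}L^2\sqrt{ABK})$. The last order costs $O(mL)$, and the remaining rounds cost at most
$$26mK2^{-H}\le26m^{5/2}L^2\sqrt{ABK}.$$
Reaching round $K$ early only removes terms. Multiplying by $C$ proves Theorem 9. Corollary 10 follows from (5), Lemma 1, and Theorem 9 with $\delta=1/K$. ∎

### B.6. Proof of the upper bounds in Theorem 3

Under public feedback the team can run any deterministic centralized algorithm. In this subsection $L$ is a large constant times $\log(NK)$.

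**Reduction to estimation.** Suppose that for every set $\mathcal S$ of joint actions and every $\epsilon\in[\sqrt{D_1/K},1]$, we can estimate $M_\phi(\nu(x))$ within $\epsilon$ on $\mathcal S$. Suppose this takes at most $D_1/\epsilon^2+D_2/\epsilon$ plays from $\mathcal S$ and fails with probability at most $K^{-2}$.

Run phases with $\epsilon=1,\frac12,\frac14,\dots$, and discard actions estimated more than $2\epsilon$ below the best. Commit to a survivor once $\epsilon<\sqrt{D_1/K}$. The phase with accuracy $\epsilon$ plays only gaps of at most $8\epsilon$. The expected regret is thus $O(\sqrt{D_1K}+D_2\log K)$.

For any spectrum, sampling each action and using (2) with the DKW inequality gives $D_1=O(C_\phi^2NL)$ and $D_2=0$. This proves the third rate. For the other two we use a volumetric spanner (Hazan and Karnin, 2016), with the determinant argument of Bhaskara et al. (2023).

**Lemma 13 (spanner)** *Every finite subset of $\mathbb R^k$ contains a list $y_1,\dots,y_T$, with $T\le2k$ and repetitions allowed, such that each of its elements equals $\sum_t\alpha_ty_t$ for some $\|\alpha\|_2\le1$.*

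*Proof.* We may assume that the set spans $\mathbb R^k$. Choose $2k$ elements maximizing the determinant of $\Sigma=\sum_ty_ty_t^\top$. For $y$ in the set, put $\alpha_t=y_t^\top\Sigma^{-1}y$. Then $y=\sum_t\alpha_ty_t$ and $l:=y^\top\Sigma^{-1}y=\|\alpha\|_2^2$. Replacing $y_t$ by $y$ multiplies the determinant by $(1+l)(1-y_t^\top\Sigma^{-1}y_t)+\alpha_t^2$, which must be at most $1$. Summing over $t$ gives $(1+l)k+l\le2k$, so $l\le1$. ∎

**Constant spectrum.** Fix $a$, and encode the followers' actions by their indicator vector in $\mathbb R^{mB}$. The mean reward is linear in this vector. Play each element of a spanner $O(L/\epsilon^2)$ times, and combine the sample means with the weights $\alpha_t$. Hoeffding's inequality gives accuracy $\epsilon$. Doing this for each $a$ yields $D_1=O(mABL)$ and $D_2=0$.

**Affine spectra.** By (6),
$$M_\phi(\nu(x))=\mathbb E_xr-\frac\gamma4+\frac{2\gamma}{\pi^2}\sum_{j\ge1\text{ odd}}\frac{|f_j(x)|^2}{j^2}.\tag{8}$$
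Let $\epsilon\in[1/K,1]$, and estimate the mean as above. We will estimate $|f_j(x)|^2$ within $O(\epsilon j)$ for each $j\le1/\epsilon$. All concentration bounds below hold simultaneously with probability $1-K^{-2}$, by a union bound.

First play each $x\in\mathcal S$ for $O(L/\epsilon)$ rounds. This gives estimates $\widetilde f_j(x)$ with error at most $\sqrt\epsilon/2$. If $|\widetilde f_j(x)|\le\sqrt\epsilon$, estimate $|f_j(x)|^2$ by $0$, with error at most $9\epsilon/4$.

For each $j$, group the remaining actions by their leader action and by the number $s\in\{\sqrt\epsilon,2\sqrt\epsilon,4\sqrt\epsilon,\dots\}$ with $s<|\widetilde f_j(x)|\le2s$. There are $O(AL)$ groups. Within a group, $s/2\le|f_j(x)|\le5s/2$. Moreover, $\log|f_j(x)|$ is a sum of one term per follower, so it is linear in the indicator vector.

Take a spanner $x_1,\dots,x_T$ of the group, and play each element
$$n_j=\Big\lceil\frac{L}{(\epsilon j)^2}+\frac{\sqrt{mB}}{\epsilon j}\Big\rceil$$
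times. Let $\widehat f_t$ be the resulting empirical coefficient at frequency $j$. Estimate $\log|f_j(x)|$ by $\sum_t\alpha_t\Lambda(\widehat f_t)$, where $\Lambda(y)=\log\max\{|y|,s/4\}$.

The function $\Lambda$ is $(4/s)$-Lipschitz. Its Hessian is $O(s^{-2})$ within distance $s/4$ of $f_j(x_t)$. Its first-order Taylor remainder at that point is therefore $O(|y-f_j(x_t)|^2/s^2)$ for all $y$. So each $\Lambda(\widehat f_t)$ has bias $O(1/(n_js^2))$.

Changing one sample of $x_t$ changes the estimate by at most $8|\alpha_t|/(n_js)$. McDiarmid's inequality and $\|\alpha\|_1\le\sqrt{2mB}$ bound the total error by
$$O\Big(\frac1s\sqrt{\frac L{n_j}}+\frac{\sqrt{mB}}{n_js^2}\Big).$$
Clip the estimate to $[\log(s/2),\log(5s/2)]$ and apply $y\mapsto e^{2y}$, which is $O(s^2)$-Lipschitz there. Since $s\le1$, the resulting estimate of $|f_j(x)|^2$ has error $O(\epsilon j)$.

Frequencies above $1/\epsilon$ contribute $O(\epsilon)$ to (8). We have thus estimated the utility within $O(\epsilon L)$, using
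$$O\Big(\frac{mABL^2}{\epsilon^2}+\frac{NL+A(mB)^{3/2}L^2}{\epsilon}\Big)$$
plays. Rescale $\epsilon$ by a constant multiple of $1/L$, and use $B^{3/2}\le B^m$. For fixed $m$ this gives $D_1=\widetilde O(AB)$ and $D_2=\widetilde O(AB^m)$, which proves the second rate. ∎
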